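# Rate-Optimal Ordinal Multipoint Volatility Estimators for the Wiener Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The open, high, low and close (OHLC) of a path commute with increasing changes of time and of price. We call any recorded price with this property *ordinal*, and we determine how well the variance of a continuously monitored Wiener process with drift can be estimated from $m$ ordinal prices. Ordinal prices that depend continuously on the path add nothing to the OHLC. For general ordinal prices, the smallest probability that the relative error exceeds a small $\delta$ is of order $\min\{1,m^{-1}\delta^{-2/3}\}$, up to constants depending on the normalized drift. One explicit homogeneous estimator attains this order for all small $\delta$ and every drift. Its error is of order $m^{-3/2}$ in probability, against $m^{-1/2}$ for realized variance. The lowest variance nevertheless remains of order $1/m$.

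## 1. Introduction

Price records summarize a path by a few of its values, and volatility has to be estimated from this summary. Saichev, Sornette and Filimonov (SSF) (2009) found the lowest relative variance $V(\gamma)$ of a homogeneous OHLC variance estimator that is unbiased at the normalized drift $\gamma$. For the Wiener process, $V(0)\approx0.258$. They treat OHLC estimators as the case $m=3$ of estimators built on $m$ recorded values. They note that these three values do better than three equidistant ones, and they leave larger $m$ aside.

Here we determine how far the multipoint extension can go. One must first say which values count as analogues of the high and the low, since an unrestricted rule could compute the volatility from the path and record a level that encodes it. The high and the low are selected by comparisons alone, with no clock and no price scale. We allow every rule with these two invariances and call the selected values *ordinal prices*. If either invariance is dropped, the problem becomes trivial (Remark 2.1).

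For the Wiener process with drift, we obtain three results.

1. Every ordinal price that is continuous in the uniform norm is a function of the OHLC. With such prices, the bound $V(\gamma)$ cannot be improved for any $m$ (Theorem 2.1).
2. For every estimator $\hat D$ of $\sigma^2$ based on $m$ ordinal prices, and every $\delta$ below an absolute constant,
$$
\sup_\sigma \Pr\{|\hat D/\sigma^2-1|>\delta\}\ \ge\ K_1(\gamma)\min\Big\{1,\frac1{m\,\delta^{2/3}}\Big\}
$$
with $K_1(\gamma)>0$ (Theorem 3.1).
3. One homogeneous estimator, which depends on neither $\gamma$ nor $\delta$, attains this bound up to a factor depending only on $\gamma$ (Theorem 4.1).

Thus the optimal error in probability is of order $m^{-3/2}$, while rare paths keep the optimal variance at order $1/m$ (Theorem 5.1). The optimal rule uses the fine structure of the continuous path. We make no claim about tick data, and we do not determine the constants.

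Earlier improvements concern constants. Following Parkinson (1980), Garman and Klass (1980) and Rogers and Satchell (1991), Meilijson (2011) gave a quadratic OHLC estimator with variance $0.2587$ at zero drift. Bollerslev, Li and Li (2024) derived optimal candlestick estimators for several losses. Saichev, Sornette, Filimonov and Corsi (2014) went below $V(0)$ with the extremes of the bridge, which are not ordinal. Christensen and Podolskij (2007) summed squared ranges over subintervals. When any of these estimators is averaged over equal subintervals, with $m$ recorded numbers in all, its error is of order $m^{-1/2}$.

Our main tool comes from probability theory. Aldous (1998) and Warren and Yor (1998) showed that a Brownian path can be separated from its local time profile $\ell$ by measuring levels with $dx/\ell(x)$. This is a counterpart of Perkins' disintegration theorem; see also Berestycki and Berestycki (2009) and Aïdékon, Hu and Shi (2023). The invariance of $dx/\ell(x)$ under diffeomorphisms is used by Dremaux (2026). The separation principle belongs to this literature, and the Appendix proves the version that we need. Theorem 2.1 is a path analogue of the description of continuous order-invariant functions of finitely many variables by lattice polynomials (Marichal, 2002). To our knowledge, the estimation problem and the matching bounds are new.

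Section 2 defines ordinal estimators and gives their structure. Section 3 proves the lower bound, and Section 4 constructs the estimator that attains it. Section 5 compares efficiencies and Section 6 concludes. The Appendix contains the local time calculations.

## 2. Ordinal estimators: model, definitions and properties

### 2.1. Ordinal prices

The log-price is
$$
X(t)=\sigma\,(\gamma t+W(t)),\qquad 0\le t\le1,
$$
where $W$ is a standard Wiener process. We estimate $D=\sigma^2$. For any path $x\in C[0,1]$, we write $O=x(0)$, $H=\max x$, $L=\min x$ and $C=x(1)$. The signs $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend at most on $\gamma$ and on an exponent $p$.

**Definition 2.1.** A Borel function $F:C[0,1]\to\mathbb R$ is an *ordinal price* if
$$
F(g\circ x\circ\tau)=g(F(x))\tag{1}
$$
for all paths $x$ and all increasing homeomorphisms $g$ of $\mathbb R$ and $\tau$ of $[0,1]$. A Borel function $G$ with $G(g\circ x\circ\tau)=G(x)$ is an *ordinal invariant*.

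An ordinal price is a value taken by the path. Otherwise some $g$ would fix $[L,H]$ pointwise and move $F(x)$.

**Example 2.1.** The four OHLC prices are ordinal. So is the lowest price after the first occurrence of the high. The price $x(1/2)$ is not.

**Definition 2.2.** An *ordinal $m$-point estimator* is $\hat D=f(F_1(X),\dots,F_m(X))$, where the $F_i$ are ordinal prices and $f$ is Borel. It is *homogeneous* if $f$ is positively homogeneous of order two. As in SSF, we put $\hat d=\hat D/\sigma^2$. For a homogeneous estimator, the law of $\hat d$ does not depend on $\sigma$.

### 2.2. Continuous ordinal prices

**Theorem 2.1.** *The ordinal prices that are continuous on $C[0,1]$ in the uniform norm are exactly*
$$
L,\quad \min(O,C),\quad O,\quad C,\quad \max(O,C),\quad H .
$$
*Hence a homogeneous estimator built on any number of them, and unbiased at $\gamma$, satisfies $\operatorname{Var}[\hat d\,|\gamma]\ge V(\gamma)$.*

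***Proof.*** The six listed prices are continuous and ordinal. Conversely, let $F$ be continuous and ordinal. By approximation, (1) extends to continuous nondecreasing $g$ and to continuous nondecreasing surjections $\tau$.

Let $z_{i,n}$ be the piecewise linear path that starts at $i\in\{0,1\}$ and traverses $[0,1]$ back and forth $n\ge1$ times. If a homeomorphism $g$ fixes $0$ and $1$, then $g\circ z_{i,n}$ is a time change of $z_{i,n}$. So $g$ fixes $\chi(i,n):=F(z_{i,n})$. It follows that $\chi(i,n)\in\{0,1\}$.

Let $x$ be piecewise linear, and let $y\in(L,H)$ be a level that is not a vertex value and is crossed $n$ times. Put $i=\mathbf 1\{O>y\}$. Let $g$ rise linearly from $0$ to $1$ on a small interval around $y$ and be constant on either side. Then $g\circ x=z_{i,n}\circ\tau$ for a nondecreasing surjection $\tau$. Therefore
$$
F(x)>y\ \text{ if }\chi(i,n)=1,\qquad F(x)<y\ \text{ if }\chi(i,n)=0.\tag{2}
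$$

An arbitrarily small perturbation of $z_{i,n}$ crosses the level $1/2$ exactly $n+2$ times. Continuity and (2) give $\chi(i,n+2)=\chi(i,n)$. So $\chi$ is a function $\chi_{ij}$ of $i$ and $j=\mathbf 1\{C>y\}$.

Apply (2) to paths with $L<O<C<H$ and with $L<C<O<H$. Since $\mathbf 1\{F(x)>y\}$ is nonincreasing in $y$, both $\chi_{01}$ and $\chi_{10}$ are at least $\chi_{00}$ and at most $\chi_{11}$. There are six such Boolean functions, and (2) turns them into the six listed prices. Nonconstant piecewise linear paths are dense, which proves the first claim. The second is then Theorem 3.1 of SSF. $\square$

### 2.3. The ordinal scale of the Wiener process

For $a<b$, let $N_x(a,b)$ be the number of crossings of $[a,b]$. This is the largest $n$ for which $x$ is alternately $\le a$ and $\ge b$, in either order, at $n+1$ increasing times. For $L\le a<b\le H$, put
$$
\rho_x(a,b)=\limsup\ \sum_i\frac1{N_x(y_{i-1},y_i)},
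$$
where the upper limit is over partitions $(y_i)$ of $[a,b]$ with mesh tending to zero. Define
$$
u_x(y)=\begin{cases}\rho_x(O,y),&y>O,\\ 0,&y=O,\\ -\rho_x(y,O),&y<O,\end{cases}
\qquad
\xi_x(v)=\sup\{y\in[L,H]:u_x(y)<v\},
$$
with $\sup\emptyset=L$, and put $U=u_x(C)$.

The count $N_x(a,b)$ is upper semicontinuous in $(x,a,b)$, so suprema of the above sums are lower semicontinuous. Also, $u_x$ is nondecreasing. Hence all these quantities are Borel. Homeomorphisms preserve crossing counts and are uniformly continuous on compact sets. So $U$ is an ordinal invariant, and $\xi_x(v(U))$ is an ordinal price for every Borel function $v$ with values in $[-\infty,\infty]$.

Let $\ell$ be the continuous local time of $X$, normalized by $\int\varphi\,\ell\,dx=\sigma^2\int_0^1\varphi(X(t))\,dt$. Almost surely, $\ell$ is positive exactly on $(L,H)$, and $\int dx/\ell$ diverges at both ends (Appendix A.2). The uniform crossing theorem of Chacon, Le Jan, Perkins and Taylor (1981) states that, almost surely,
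$$
\sup_y|\varepsilon N_X(y,y+\varepsilon)-\ell(y)|\to0\qquad(\varepsilon\downarrow0).\tag{3}
$$
Dropping the subscript $X$, we get $u(y)=\int_0^y dx/\ell(x)$. Its inverse $\xi$ is a $C^1$ diffeomorphism of $\mathbb R$ onto $(L,H)$. Write
$$
\Lambda(v)=\ell(\xi(v))=e^{2Y(v)} .
$$
Then
$$
\xi(v)=\int_0^v\Lambda,\qquad C=\int_0^U\Lambda,\qquad D=\int_{-\infty}^\infty\Lambda^2 .\tag{4}
$$

It is convenient to randomize the variance. Let $\mathbb P$, with expectation $\mathbb E$, be the law under which $\gamma=0$ and $D$ has density $\frac12e^{-D/2}$. For each $\sigma$, the drift is restored by the Girsanov factor
$$
\exp(\gamma C/\sigma-\gamma^2/2).\tag{5}
$$

For $U>0$, define a $\sigma$-finite measure $\mu_U$ on paths $Y$ as follows. The value $Y(0)$ is distributed by Lebesgue measure. On $[0,U]$, $Y$ moves as a standard Wiener process. The processes $s\mapsto Y(-s)$ and $s\mapsto Y(U+s)$ move as Wiener processes with drift $-1$. The three families of increments are independent.

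This measure is invariant under $v\mapsto U-v$. For each $v$, the value $Y(v)$ is Lebesgue distributed and independent of the increments.

**Theorem 2.2.** *Under $\mathbb P$, the following statements hold.*

*(i) On $\{U>0\}$, the law of $(U,Y)$ is*
$$
\Lambda(0)\Lambda(U)\,e^{-D/2}\;dU\,\mu_U(dY).\tag{6}
$$

*(ii) There is a random element $\Omega$, conditionally independent of $Y$ given $U$, with the following property. Each ordinal invariant of $X$ is almost surely a Borel function of $\Omega$. Each ordinal price is almost surely equal to $\xi(v)$, where $v\in[-\infty,\infty]$ is a Borel function of $\Omega$.*

The proof is in the Appendix. The theorem reduces the problem to quadrature: one must estimate $\int\Lambda^2$ from $m$ integrals of $\Lambda$, whose endpoints carry no information on $\Lambda$ beyond $U$.

**Remark 2.1.** Both invariances are needed. By (3), $\sum N_X(y_{i-1},y_i)(y_i-y_{i-1})^2\to\sigma^2$ along partitions of $[L,H]$, and this uses no clock. If $\theta_i$ is the time spent in $[y_{i-1},y_i]$, then $\sum(\theta_i/N_X(y_{i-1},y_i))^{1/2}\to y/\sigma$ along partitions of $[0,y]$, for $y<H$, and this uses no price scale. So a rule with only one of the two invariances can record $\min(\varepsilon\sigma,H)$. This single price gives $\sigma$ exactly, with probability tending to one as $\varepsilon\to0$.

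## 3. Lower bound for the error probability

### 3.1. Uncertainty within one cell

Let $B$ be a standard Wiener process on $[0,1]$. Put $G_h=(e^{2\sqrt h B}-1)/(2\sqrt h)$ and $G_0=B$, and let
$$
S_h=\int_0^1G_h,\qquad T_h=\int_0^1G_h^2 .
$$
If $Y(v+hs)=Y(v)+\sqrt hB(s)$ on the cell $I=[v,v+h]$, then
$$
\int_I\Lambda=\Lambda(v)\,h\,(1+2\sqrt hS_h),\qquad \int_I\Lambda^2=\Lambda(v)^2\,h\,(1+4\sqrt hS_h+4hT_h).\tag{7}
$$

**Lemma 3.1.** *There are $\eta,h_0>0$ such that, for $h\le h_0$, the following event has probability at least $1/2$:*
$$
\Pr\{|T_h-z|\le\eta\mid B(1),S_h\}\le\tfrac12\quad\text{for all rational }z.\tag{8}
$$

***Proof.*** Write $B(s)=\zeta_1\sin\pi s+\zeta_2\sin2\pi s+\tilde B(s)$, where $\zeta_1,\zeta_2$ are nondegenerate Gaussian variables and $\zeta_1,\zeta_2,\tilde B$ are independent.

For fixed $(\tilde B,\zeta_2)$, the map $\zeta_1\mapsto S_h$ is strictly increasing. As $h\to0$, it converges locally uniformly, together with its derivative, to $S_0=\int\tilde B+2\zeta_1/\pi$. By Scheffé's lemma, the law of $(\tilde B,\zeta_2,S_h)$ converges in total variation to that of $(\tilde B,\zeta_2,S_0)$. Inverting the map gives $T_h=\Psi_h(\tilde B,\zeta_2,S_h)$, with $\Psi_h\to\Psi_0$ pointwise. Hence, uniformly over Borel functions $\varphi$,
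$$
\Pr\{|T_h-\varphi(B(1),S_h)|\le\eta\}\le\Pr\{|T_0-\varphi(B(1),S_0)|\le2\eta\}+o(1).
$$

Given $(\tilde B,\zeta_1)$, the values $B(1)$ and $S_0$ are fixed, while $T_0$ is quadratic in $\zeta_2$ with leading coefficient $1/2$. So the last probability is $O(\sqrt\eta)$. Choose $\eta$ and then $h_0$ so that the left side is at most $1/4$ for all $\varphi$.

Finally, let $\varphi$ be the first rational that violates (8), when there is one. This shows that (8) fails with probability at most $1/2$. $\square$

We also use the Kolmogorov–Rogozin inequality (Rogozin, 1961). Suppose that $k$ independent variables each give probability at most $1/2$ to every interval of length $a$. Then their sum gives probability at most $K(1+b/a)/\sqrt k$ to every interval of length $b$, where $K$ is absolute.

### 3.2. The bound for arbitrary ordinal estimators

**Theorem 3.1.** *There are an absolute constant $\delta_0>0$ and, for each $\gamma$, a constant $K_1(\gamma)>0$ with the following property. For all $m\ge1$ and $0<\delta\le\delta_0$, every ordinal $m$-point estimator satisfies*
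$$
\sup_{\sigma>0}\Pr\{|\hat d-1|>\delta\}\ge K_1(\gamma)\min\Big\{1,\frac1{m\,\delta^{2/3}}\Big\}.
$$
*The bound remains true if the estimator may also use countably many ordinal invariants.*

***Proof.*** The idea is that $U$ can be large, and that a fixed share of $D$ can then come from a unit interval containing few recorded coordinates. All constants in Steps 1–3 are absolute.

*Step 1: sparse intervals.* Put
$$
n=\lfloor(\varepsilon/\delta)^{2/3}\rfloor,\qquad R=\lceil4m/n\rceil,
$$
where $\varepsilon$ and $\delta_0$ are chosen in Step 3. Fix $U\in[3R,4R]$ and a value of $\Omega$. By Theorem 2.2, $\hat D$ is then a fixed function of $\xi(v_1),\dots,\xi(v_m)$, for fixed $v_i$.

Call an integer $j\in[R,2R)$ *sparse* if $(j,j+1)$ contains at most $n/2$ of the $v_i$. At most $2m/n\le R/2$ of these integers are not sparse. So at least $R/2$ are sparse.

*Step 2: a peak in $[j,j+1]$.* Let $\Delta=[-2,-1]$. The Wiener process killed on leaving $(-\infty,0)$ has transition density
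$$
p_t(y,z)=(2\pi t)^{-1/2}e^{-(y-z)^2/2t}\,(1-e^{-2yz/t})\lesssim yz\,t^{-3/2}.
$$
For $t\ge1$ and $y,z\in\Delta$, it is $\asymp t^{-3/2}$. Moreover, $\int_0^\infty p_s(y,z)\,ds=2\min(|y|,|z|)$. Splitting the time integral at $t/2$, we get for $y,y'\in\Delta$
$$
\int_0^t\!\!\int_{-\infty}^0p_s(y,z)\,e^{2z}\,p_{t-s}(z,y')\,dz\,ds\lesssim t^{-3/2}\int_{-\infty}^0|z|e^{2z}dz\lesssim t^{-3/2}.
$$
By Markov's inequality, for a large absolute constant $M$, all $y\in\Delta$ and all $t\ge1$,
$$
\Pr\nolimits_y\Big\{Y<0\text{ on }[0,t],\ Y(t)\in\Delta,\ \int_0^t\Lambda\le M\Big\}\asymp t^{-3/2}.\tag{9}
$$
Enlarge $M$ so that a Wiener process $Y$ with drift $-1$, started in $\Delta$, has $\int_0^\infty\Lambda^2\le M$ with probability at least $1/2$.

Let $\mathcal O_j$ be the event that:

- $Y(0)$, $Y(j)$, $Y(j+1)$ and $Y(U)$ belong to $\Delta$;
- on each of $[0,j]$ and $[j+1,U]$, we have $Y<0$ and $\int\Lambda\le M$;
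- on each of $(-\infty,0]$ and $[U,\infty)$, we have $\int\Lambda^2\le M$.

Let $\mathcal B_j\subset\mathcal O_j$ require in addition that $\min Y>-3$ and $0<\max Y<1$ on $[j,j+1]$. The events $\mathcal B_j$ are disjoint.

Both $j$ and $U-j-1$ lie in $[R,3R]$. Apply (9) to the left of $j$ and to the right of $j+1$. For every event $\mathcal A$ determined by the increments of $Y$ on $[j,j+1]$, we obtain
$$
\mu_U(\mathcal B_j)\gtrsim R^{-3},\qquad \mu_U(\mathcal O_j\cap\mathcal A)\lesssim R^{-3}\Pr(\mathcal A).\tag{10}
$$
On $\mathcal B_j$, we also have
$$
e^{-12}\le D\le 4M+e^4,\qquad 0<C\le2M+e^2,\qquad \Lambda(0)\Lambda(U)\ge e^{-8}.\tag{11}
$$

*Step 3: the error at a sparse peak.* Let $j$ be sparse. We work under the restriction of $\mu_U$ to $\{Y(j)\in\Delta\}$, which is a probability measure. Cut $[j,j+1]$ into $n$ cells of length $h=1/n$, and assume $h\le h_0$.

Call a cell *free* if its interior contains no $v_i$. There are at least $n/2$ free cells. Let $\mathcal G$ be generated by $Y$ outside the interiors of the free cells, together with the integrals of $\Lambda$ over the free cells. Then $\hat D$ and $\mathcal O_j$ are $\mathcal G$-measurable. By (7),
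$$
D=(\text{a }\mathcal G\text{-measurable term})+4h^2\sum_{[v,v+h]\text{ free}}\Lambda(v)^2\,T_h^{(v)} .
$$
Given $\mathcal G$, the variables $T_h^{(v)}$ are independent. Each has the conditional law of $T_h$ given the pair $(B(1),S_h)$ of its own cell.

Let $\mathcal A\in\mathcal G$ be the event that fewer than $n/8$ free cells satisfy (8). Distinct cells have independent increments, so Lemma 3.1 and Chebyshev's inequality give $\Pr(\mathcal A)\le16/n$.

Suppose that $\mathcal A$ fails and that $Y>-3$ at all cell endpoints. This is a $\mathcal G$-measurable condition. Then at least $n/8$ summands give conditional probability at most $1/2$ to every interval of length $4e^{-12}\eta h^2$. The Kolmogorov–Rogozin inequality yields
$$
\Pr\{|\hat D-D|\le(4M+e^4)\delta\mid\mathcal G\}\lesssim n^{-1/2}+\delta n^{3/2}\le n^{-1/2}+\varepsilon .
$$
With (10) and (11), this gives
$$
\mu_U(\mathcal B_j\cap\{|\hat d-1|\le\delta\})\lesssim R^{-3}(n^{-1/2}+\varepsilon).
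$$
Choose $\varepsilon$ small, and then $\delta_0$ small, so that $1/n\le h_0$ and the left side is at most $\frac12\mu_U(\mathcal B_j)$. Summing over sparse $j$,
$$
\mu_U\Big(\bigcup_j\mathcal B_j\cap\{|\hat d-1|>\delta\}\Big)\gtrsim R^{-2}.
$$

*Step 4: integration.* By (11), the density in (6) and the factor (5), with $\sigma=\sqrt D$, are bounded below on $\bigcup_j\mathcal B_j$ by a positive constant depending only on $\gamma$. Integrate over $\Omega$ given $U$, using Theorem 2.2(ii), and then over $U\in[3R,4R]$. The error probability at drift $\gamma$, averaged over the exponential law of $\sigma^2$, is $\gtrsim1/R$. Since $R\lesssim\max\{1,m\delta^{2/3}\}$, the theorem follows. $\square$

## 4. A homogeneous estimator that attains the bound

### 4.1. Construction

For $m\ge6$, let $n$ be the largest integer such that
$$
4n+1+\lceil\log_2(n^4+1)\rceil\le m .
$$
Then $n\asymp m$. We describe the rule for $0<U<\infty$, and use its mirror image for $-\infty<U<0$. On the remaining null set, we record only the close.

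Put $U_n=n^{-2}\min\{\lfloor n^2U\rfloor,n^4\}$. Divide the $v$-axis into four *arms* and a central *gap*:
$$
(-\infty,0],\quad[0,U_n/2],\quad\text{gap},\quad[U-U_n/2,U],\quad[U,\infty).
$$
Each arm is anchored at $0$ or at $U$. Place nodes on it at the following distances from the anchor, for $i=0,\dots,n$:
$$
r_i=\frac{U_n}2\Big(\frac in\Big)^3\ \text{ (bounded arms)},\qquad r_i=-4\ln\Big(1-\frac in\Big)\ \text{ (unbounded arms)}.\tag{12}
$$

Record $\xi(v)$ at every node $v\ne0$. This takes at most $4n+1$ ordinal prices, among them $H$, $L$ and $C$. The estimator also needs $U_n$. For each binary digit of $n^2U_n$, record $H$ if the digit is $1$ and $L$ if it is $0$. These are ordinal prices too, and their signs determine $U_n$.

A *cell* is an interval between consecutive nodes of one arm. It is *short* if its length lies in $(0,1]$. Define
$$
\boxed{\ \hat D_m=\sum_{[v,v+h]\text{ short}}\Big(\frac1h+\frac23\Big)\big(\xi(v+h)-\xi(v)\big)^2\ }\tag{13}
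$$
This is a homogeneous ordinal $m$-point estimator. By (4) and the Schwarz inequality, the term of a cell $I$ is at most $\frac53\int_I\Lambda^2$. Hence
$$
0\le\hat d_m\le 5/3\quad\text{almost surely}.\tag{14}
$$

### 4.2. Two estimates

The first estimate explains the coefficient $2/3$. For a short cell $I$, put
$$
e(I)=\int_I\Lambda^2-\Big(\frac1{|I|}+\frac23\Big)\Big(\int_I\Lambda\Big)^2 .
$$

**Lemma 4.1.** *Let $Y$ be a Wiener process with drift $0$ or $-1$ and $Y(0)=0$. Divide $[0,d]$, with $d\le2$, into cells of length at most $h\le1$. Then $\|\sum_Ie(I)\|_2\lesssim h^{3/2}$.*

***Proof.*** For $I=[0,r]$,
$$
e(I)=\frac1{2r}\iint_{I^2}(\Lambda(s)-\Lambda(t))^2\,ds\,dt-\frac23\iint_{I^2}\Lambda(s)\Lambda(t)\,ds\,dt .
$$
For $s,t\in I$, the lognormal moments give
$$
\mathrm E(\Lambda(s)-\Lambda(t))^2=4|s-t|(1+O(r)),\qquad \mathrm E[\Lambda(s)\Lambda(t)]=1+O(r),
$$
and $\mathrm E(\Lambda(s)-\Lambda(t))^4=O(r^2)$. Since $\iint_{I^2}|s-t|\,ds\,dt=r^3/3$, the leading terms of the mean cancel. So $\mathrm E\,e(I)=O(r^3)$ and $\mathrm E\,e(I)^2=O(r^4)$.

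For a cell starting at $v$, $e(I)$ is $\Lambda(v)^2$ times such a variable, independent of the past. Centering these variables splits the sum into two parts. The first is a martingale with squared norm $\lesssim\sum|I|^4\le2h^3$. The second has norm $\lesssim\sum|I|^3\le2h^2$. $\square$

For a standard Wiener process $Y$ started at $y$, put
$$
A_t(y)=\mathrm E_y\Big[\exp\Big(-\frac12\int_0^t(\Lambda^2-\Lambda)\Big)\,\Lambda(t)\,e^{-\Lambda(t)/2}\Big].
$$

**Lemma 4.2.** *With $a=e^{2y}$, we have $A_t(y)\lesssim(1+t)^{-3/2}a^{-1/8}e^{-a/5}$ for all $t\ge0$.*

***Proof.*** By Itô's formula, $\exp\big(-\frac12\int_0^t(\Lambda^2-\Lambda)-\frac14\Lambda(t)\big)$ has relative drift $-\frac38\Lambda^2$. It is therefore a supermartingale. Since $\Lambda e^{-\Lambda/2}\le2e^{-\Lambda/4}$, we get $A_t(y)\le2e^{-a/4}$. This settles the case $t\le1$.

For $t\ge1$, we use Yor's formula (Matsumoto and Yor, 2005, (2.9)–(2.10)). For $\nu\ge0$, it states that $I_\nu(z)=\int_0^\infty e^{-\nu^2t/2}\theta(z,t)\,dt$, where
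$$
\theta(z,t)=\frac{z\,e^{\pi^2/2t}}{\sqrt{2\pi^3t}}\int_0^\infty e^{-s^2/2t-z\cosh s}\sinh s\,\sin(\pi s/t)\,ds .
$$
Bounding the sine by $\pi s/t$ and integrating by parts gives
$$
\theta(z,t)\lesssim t^{-3/2}\int_0^\infty e^{-z\cosh s}ds\lesssim t^{-3/2}z^{-1/4}.
$$

Now make the change of time $x=\int_0^t\Lambda$, so that $dx=\Lambda(t)\,dt$. Lamperti's relation and formula (A.2) with $\lambda=1/2$ give, for almost every $t$,
$$
A_t(y)=\int_0^\infty\!\!\int_0^\infty\frac{e^{(x-b)/2}}{2\sinh x}\,e^{-\frac12(a+b)\coth x}\,\theta\Big(\frac{\sqrt{ab}}{\sinh x},t\Big)\,db\,dx .
$$
Hence
$$
A_t(y)\lesssim t^{-3/2}a^{-1/8}e^{-a/2}\int_0^\infty\frac{e^{x/2}\,dx}{(\sinh x)^{3/4}}\int_0^\infty b^{-1/8}e^{-b}\,db .
$$
Both integrals are finite. The bound extends to every $t\ge1$ by continuity. $\square$

### 4.3. Error probability

**Theorem 4.1.** *For each $\gamma$ there is a constant $K_2(\gamma)$ such that, for all $m\ge6$, $\sigma>0$ and $\delta>0$,*
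$$
\Pr\{|\hat d_m-1|>\delta\}\le\frac{K_2(\gamma)}{m\,\delta^{2/3}} .
$$

***Proof.*** By (14), we may assume $\delta<1$.

*Step 1: removal of the drift.* The probability does not depend on $\sigma$. Average it over $\sigma^2\in[1+4\gamma^2,2+4\gamma^2]$ with weight $e^{-\sigma^2/2}$. On this range $D\ge1$, and the factor (5) is at most $e^{|C|/2}$. Using also the symmetry $X\mapsto-X$, we get
$$
\Pr\{|\hat d_m-1|>\delta\}\lesssim\mathbb E\big[e^{C/2}\min\{1,|D-\hat D_m|/\delta\};\ U>0\big].\tag{15}
$$

Write
$$
\langle Z\rangle_U=\int Z\,\Lambda(0)\Lambda(U)\,e^{(C-D)/2}\,d\mu_U .
$$
By (6), the right side of (15) equals $\int_0^\infty\langle\min\{1,|D-\hat D_m|/\delta\}\rangle_U\,dU$.

Integrating out an unbounded arm produces the factor $e^{-\Lambda/2}$ at its anchor (Appendix A.1). Therefore, with $a=e^{2y}$,
$$
\langle1\rangle_U=\int ae^{-a/2}A_U(y)\,dy\lesssim(1+U)^{-3/2}.
$$
So the values $U>n^2$ contribute $\lesssim1/n$ to (15). From now on $U\le n^2$, and the gap has length at most $n^{-2}$.

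*Step 2: blocks.* Starting from its anchor, cut each arm into *blocks* of length between $1$ and $2$, without cutting any short cell. Only the last block of a bounded arm may be shorter. Count the gap as one more block.

Let $\mathcal E_J$ be $\int_J\Lambda^2$ minus the terms of (13) that belong to the block $J$. Then
$$
D-\hat D_m=\sum_J\mathcal E_J,\qquad |\mathcal E_J|\le\int_J\Lambda^2 .
$$
By the symmetry $v\mapsto U-v$, it suffices to treat the gap and the arms $[0,U_n/2]$ and $[U,\infty)$. Let $\mathcal E_J'$ be $\mathcal E_J$ divided by the value of $\Lambda^2$ at the left end of $J$. It depends only on the increments of $Y$ in $J$.

For a block in an arm, let $h_J$ be the largest value of $\min\{1,|I|\}$ over cells $I$ that overlap $J$. Then
$$
\|\mathcal E'_J\|_2\lesssim h_J^{3/2}.
$$
If all these cells are short, this is Lemma 4.1. Otherwise $h_J=1$, and it follows from $|\mathcal E_J|\le\int_J\Lambda^2$. For the gap, $\|\mathcal E'_J\|_2\lesssim n^{-2}$.

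Let $s$ be the distance of $J$ from its anchor. On a bounded arm, (12) gives $r_{i+1}-r_i\le7U^{1/3}r_i^{2/3}/n$ for $i\ge1$, and $\min\{1,r_1\}\le U^{1/3}/n$. On an unbounded arm, $\min\{1,r_{i+1}-r_i\}\le8/(n-i)=8e^{r_i/4}/n$. Thus, in the two cases,
$$
h_J\lesssim U^{1/3}(1+s)^{2/3}/n,\qquad h_J\lesssim e^{s/4}/n .\tag{16}
$$

*Step 3: blocks inside $[0,U]$.* Fix $p\in(1/2,1]$ and let $J=[s,s+d]\subset[0,U]$. On $J$ we use $-\frac12(\Lambda^2-\Lambda)\le\frac18$. The Markov property gives
$$
\langle|\mathcal E_J|^p\rangle_U\lesssim\int A_s(y)\,a^{2p}\,\mathrm E_y\big[|\mathcal E_J'|^pA_{U-s-d}(Y(d))\big]\,dy .
$$
Apply Lemma 4.2 twice, and then the Schwarz inequality. Since $\int a^{2p-1/4}e^{-a/5}dy<\infty$, we obtain
$$
\langle|\mathcal E_J|^p\rangle_U\lesssim(1+s)^{-3/2}(1+U-s-d)^{-3/2}\,\|\mathcal E'_J\|_2^p .
$$
The gap therefore contributes $\lesssim(1+U)^{-3}n^{-2p}$.

On the bounded arm, $s+d\le U/2$, and successive values of $s$ differ by at least $1$. By (16), this arm contributes
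$$
\lesssim(1+U)^{-3/2}\,U^{p/2}\,n^{-3p/2}\sum_J(1+s)^{p-3/2}\lesssim(1+U)^{-2}\Big(\frac{1+U}n\Big)^{3p/2}.
$$
The last step uses $p>1/2$.

*Step 4: blocks in $[U,\infty)$.* Let $J$ start at $U+s$, and write $D_J=\int_J\Lambda^2=\Lambda(U+s)^2D_J'$. On this arm, we keep only the part $e^{-D_J/2}$ of the weight. Since $e^{-D_J/2}\lesssim D_J^{1/4-p}$,
$$
|\mathcal E_J|^pe^{-D_J/2}\lesssim\Lambda(U+s)^{1/2}\,|\mathcal E_J'|^p\,(D_J')^{1/4-p}.
$$
The negative moments of $D'_J$ are bounded because $|J|\ge1$. Given $\Lambda(U)=a$, the mean of $\Lambda(U+s)^{1/2}$ is $a^{1/2}e^{-s/2}$. Hence
$$
\langle|\mathcal E_J|^p\rangle_U\lesssim e^{-s/2}h_J^{3p/2}\int a^{3/2}A_U(y)\,dy\lesssim(1+U)^{-3/2}\,n^{-3p/2}\,e^{-s/8}.
$$
This is summable over the blocks.

*Step 5: summation.* The function $|\cdot|^p$ is subadditive. Steps 3 and 4 therefore give
$$
\langle|D-\hat D_m|^p\rangle_U\lesssim(1+U)^{-2}\Big(\frac{1+U}n\Big)^{3p/2}.
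$$
Use $\min\{1,x\}\le x^p$, once with $p=1$ and once with $p=3/5$. Put $z=1+U$ and $R=n\delta^{2/3}$. The right side of (15) is then
$$
\lesssim\frac1n+\int_0^\infty\min\Big\{\Big(\frac zR\Big)^{3/2},\Big(\frac zR\Big)^{9/10}\Big\}\frac{dz}{z^2}\lesssim\frac1R .
$$
Since $n\asymp m$, the proof is complete. $\square$

## 5. Comparison of efficiencies

Let $V_m(\gamma)$ be the infimum of $\operatorname{Var}[\hat d\,|\gamma]$ over homogeneous ordinal $m$-point estimators that are unbiased at $\gamma$. It is the multipoint analogue of the lowest bound $V(\gamma)$ of SSF.

**Theorem 5.1.** *Fix $\gamma$ and $p>0$. For $m\ge6$, the infimum over homogeneous ordinal $m$-point estimators satisfies*
$$
\inf\mathrm E|\hat d-1|^p\asymp\begin{cases}m^{-3p/2},&p<2/3,\\ m^{-1}\ln m,&p=2/3,\\ m^{-1},&p>2/3.\end{cases}
$$
*The estimator (13) attains these orders for every $p$. Moreover, $V_m(\gamma)\asymp1/m$.*

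***Proof.*** For a homogeneous estimator, the supremum in Theorem 3.1 can be dropped. Integrate that bound against $p\,\delta^{p-1}d\delta$ over $(0,\delta_0)$. This gives the lower bounds, including $V_m(\gamma)\gtrsim1/m$.

For the upper bounds, integrate the smaller of $1$ and the bound of Theorem 4.1 over $(0,1)$. By (14), larger $\delta$ do not contribute. In particular, $|\mathrm E\hat d_m-1|\lesssim1/m$. So, for large $m$, the estimator $\hat D_m/\mathrm E[\hat d_m|\gamma]$ is unbiased at $\gamma$ and has relative variance $\lesssim1/m$. For the finitely many other $m$, use $C^2/(1+\gamma^2)$. $\square$

**Remark 5.1.** The same orders hold for the volatility. For $\hat s=\hat\sigma/\sigma\ge0$, we have $|\hat s-1|\le|\hat s^2-1|$. Conversely, $|\hat s-1|\le\delta/3\le1$ implies $|\hat s^2-1|\le\delta$.

**Remark 5.2.** For small $\delta$ and $\alpha$, the number of ordinal prices needed for relative accuracy $\delta$ with probability $1-\alpha$ is of order
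$$
\alpha^{-1}\delta^{-2/3}.
$$
At zero drift, the realized variance of $m$ equidistant prices has $\hat d=\chi^2_m/m$, so it needs of order $\delta^{-2}\ln(1/\alpha)$ prices. At fixed confidence, ordinal recording thus replaces the number of prices by the order of its cube root. At fixed small $\delta$, no ordinal rule matches the exponentially small error probability of equidistant recording.

## 6. Conclusions

For the Wiener process with drift, we have found the limits of multipoint estimators whose prices are selected without a clock or a price scale. If the selection is continuous in the path, the OHLC theory of SSF is already complete. Otherwise, the optimal error probability is of order $\min\{1,m^{-1}\delta^{-2/3}\}$, and a weighted sum of squared price differences attains it.

The two exponents have different sources. The power $2/3$ comes from recovering $\int\Lambda^2$ from local averages of $\Lambda$. The factor $1/m$ comes from paths with a large ordinal distance between the open and the close, on which comparisons cannot reveal where the variance lies. The sharp constants, and the best ordinal rule for small $m$, remain open.

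## Appendix A. Local times and order type of the Wiener process

This Appendix proves Theorem 2.2. Under $\mathbb P$, the process $X$ is a linear time change of a standard Wiener process stopped at an independent exponential time of rate $1/2$.

### A.1. Squared Bessel processes

Let $\lambda\ge1/2$ be a continuous function, equal to $1/2$ outside a compact set. On an interval $[x,x']$, let $\phi$ and $\psi$ solve $\frac12f''=\lambda f$ with boundary values $(1,0)$ and $(0,1)$. Put
$$
\alpha=-\tfrac12\phi'(x),\qquad\beta=\tfrac12\psi'(x'),\qquad k=\tfrac12\psi'(x)=-\tfrac12\phi'(x').
$$
For $\lambda=1/2$, we have $\alpha=\beta=\frac12\coth(x'-x)$ and $k=1/(2\sinh(x'-x))$.

We use four classical facts (Pitman and Yor, 1982; Revuz and Yor, 1999, Chapter XI; Matsumoto and Yor, 2005, Section 2).

1. A squared Bessel process $\ell$ of dimension $2\nu+2$ on $[x,x']$, started at $a$, satisfies, for $s\ge0$,
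$$
\mathrm E\,e^{-\int\lambda\ell-s\ell(x')}=\Big(\frac k{\beta+s}\Big)^{\nu+1}\exp\Big(-\alpha a+\frac{k^2a}{\beta+s}\Big).\tag{A.1}
$$
2. In dimension $0$ on a half-line, $\mathrm E\,e^{-\int\lambda\ell}=e^{-\alpha a}$. Here $2\alpha$ is the absolute slope, at the endpoint, of the bounded solution equal to $1$ there. For $\lambda=1/2$, the expectation is $e^{-a/2}$.
3. For $\nu\ge0$, the law in dimension $2\nu+2$ has density $(\ell(x')/a)^{\nu/2}e^{-\nu^2\rho/2}$ with respect to the law $Q_a$ in dimension $2$. Here $\rho=\int_x^{x'}dz/\ell(z)$.
4. (Lamperti's relation.) Read on the clock $\int dz/\ell(z)$, a process of dimension $2\nu+2$ started at $a>0$ is $e^{2Y}$, where $Y$ is a Wiener process with drift $\nu$, run for infinite time.

Inverting (A.1) in $s$ and using the third fact gives
$$
Q_a\big[e^{-\int\lambda\ell-\nu^2\rho/2};\ \ell(x')\in db\big]=k\,e^{-\alpha a-\beta b}\,I_\nu(2k\sqrt{ab})\,db.\tag{A.2}
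$$

For integer $\nu\ge0$, Neumann's expansion (Watson, 1944, §§2.22 and 5.2) reads
$$
(z/2)^\nu=\sum_{i\ge0}c_{\nu,i}I_{\nu+2i}(z),\qquad c_{\nu,i}=(-1)^i\frac{(\nu+2i)\,(\nu+i-1)!}{i!},\qquad c_{0,0}=1 .
$$
For $N\ge1$, put $q_N(\rho)=\sum_ic_{N-1,i}\,e^{-(N-1+2i)^2\rho/2}$. Then (A.2) gives
$$
Q_a\big[e^{-\int\lambda\ell}\,q_N(\rho);\ \ell(x')\in db\big]=k^N(ab)^{(N-1)/2}e^{-\alpha a-\beta b}\,db.\tag{A.3}
$$

We record a bound that justifies termwise integration. The coefficients $c_{\nu,i}$ grow polynomially in $i$, and $\sum_{n\in\mathbb Z}t^nI_n(z)=e^{z(t+1/t)/2}$. Hence $\sum_i|c_{\nu,i}|I_{\nu+2i}(z)=O(e^{(1+\varepsilon)z})$ for every $\varepsilon>0$. For $\lambda=1/2$, we have $\alpha=\beta>k$. So the left side of (A.3), with every coefficient replaced by its absolute value, is $O(e^{-\varepsilon'(a+b)})\,db$ for some $\varepsilon'>0$. The same then holds for all $\lambda\ge1/2$.

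### A.2. Distribution of the local time

Fix a close value $c\ne0$, and levels $x_1<\dots<x_r$ that include $0$ and $c$. The *word* of the path is the finite sequence of these levels in the order in which they are visited, with immediate repetitions deleted.

Consider a word $w$ from $0$ to $c$ that contains every level. Let $n_j$ be the number of occurrences of $x_j$. Let $N_j$ be the number of steps between $x_j$ and $x_{j+1}$, with $N_0=N_r=0$. Then
$$
2n_j=N_{j-1}+N_j+\mathbf 1\{x_j=0\}+\mathbf 1\{x_j=c\}.\tag{A.4}
$$

Let $\alpha_j,\beta_j,k_j$ be the coefficients of $[x_j,x_{j+1}]$. Let $\beta_0$ and $\alpha_r$ be those of the two outer half-lines, and put $\kappa_j=\beta_{j-1}+\alpha_j$.

Start a Wiener process at $x_j$ and kill it at rate $\lambda$. By the Feynman–Kac formula, its next level is $x_{j+1}$ with probability $k_j/\kappa_j$, and $x_{j-1}$ with probability $k_{j-1}/\kappa_j$. Its mean local time at $x_j$, before it is killed or reaches another level, is $1/\kappa_j$. The strong Markov property and the occupation formula give
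$$
\mathbb E\big[e^{-\int(\lambda-1/2)\ell};\ \text{word}=w,\ C\in dc\big]=\frac{dc}2\prod_{j=1}^{r-1}k_j^{N_j}\prod_{j=1}^r\kappa_j^{-n_j}.\tag{A.5}
$$

Take first $c>0$ and only the two levels $0$ and $c$. Summing (A.5) over $w$ gives $\frac12k_1(\kappa_1\kappa_2-k_1^2)^{-1}dc$.

Let $Q_{a,c}$ be the law of a profile with $\ell(0)=a$ that has dimension $2$ on $[0,c]$ and continues outward with dimension $0$ on both sides. By the first two facts above,
$$
\int_0^\infty Q_{a,c}\big[e^{-\int\lambda\ell}\big]\,da=\frac{k_1}{\kappa_1\kappa_2-k_1^2}.
$$
Laplace functionals determine finite measures on profiles. We thus recover the classical Ray–Knight formula
$$
\mathbb P(C\in dc,\ d\ell)=\tfrac12\,dc\int_0^\infty da\ e^{-\frac12\int\ell}\,Q_{a,c}(d\ell).
$$

Lamperti's relation now shows that $\ell>0$ on $(L,H)$ and that $\int dx/\ell$ diverges at both ends. By reflection, scaling and (5), this holds almost surely for all $\sigma$ and $\gamma$. The substitutions $da=2\Lambda(0)\,dY(0)$ and $dc=\Lambda(U)\,dU$ give (6). This proves Theorem 2.2(i).

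### A.3. Distribution of the word given the local time

Return to general levels. In (A.5), write
$$
\kappa_j^{-n_j}=\int_0^\infty \frac{y_j^{n_j-1}}{(n_j-1)!}\,e^{-\kappa_jy_j}\,dy_j .
$$
Let $y_{(0)}$ and $y_{(c)}$ be the variables attached to the levels $0$ and $c$. By (A.4),
$$
\prod_jy_j^{n_j-1}=\Big(\frac{y_{(0)}y_{(c)}}{y_1y_r}\Big)^{1/2}\prod_{j<r}(y_jy_{j+1})^{(N_j-1)/2}.
$$
Each bounded interval now contributes the right side of (A.3). The outer half-lines contribute $e^{-\beta_0y_1}$ and $e^{-\alpha_ry_r}$. So the product in (A.5) equals $\int e^{-\int\lambda\ell}\,\pi_w\,d\mathsf M$, where
$$
\pi_w=\frac{\prod_{j<r}q_{N_j}\big(u(x_{j+1})-u(x_j)\big)}{\prod_j(n_j-1)!}.
$$

The measure $\mathsf M$ does not depend on $w$ or $\lambda$. To construct it, distribute $\ell(x_1)$ by Lebesgue measure on $(0,\infty)$, use dimension $2$ on $[x_1,x_r]$ and dimension $0$ outward, and apply the weight $(\ell(0)\ell(c))^{1/2}(\ell(x_1)\ell(x_r))^{-1/2}$.

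The bound following (A.3) shows that $e^{-\frac12\int\ell}\pi_w\,d\mathsf M$ is a finite signed measure. By uniqueness of Laplace functionals,
$$
\mathbb P(\text{word}=w,\ C\in dc,\ d\ell)=\tfrac12\,dc\;e^{-\frac12\int\ell}\,\pi_w\,\mathsf M(d\ell).
$$
The profile $\ell$ determines whether all the levels are visited. On that event, we obtain
$$
\mathbb P(\text{word}=w\mid\ell,C)=\pi_w\Big/\sum_{w'}\pi_{w'} .\tag{A.6}
$$
The right side depends only on the ordinal coordinates $u(x_j)$ of the levels, among which are $0$ and $U$.

### A.4. Proof of Theorem 2.2(ii)

Fix a regular conditional law of $X$ given $(\ell,C)$. By Fubini's theorem, for almost every $(\ell,C)$ and every $n$, formula (A.6) holds for Lebesgue-almost every choice of $n$ levels in $(L,H)$ in addition to $0$ and $C$.

The map $\xi$ is a $C^1$ diffeomorphism determined by $\ell$. So (A.6) holds at the levels $0,C,\xi(z_1),\dots,\xi(z_n)$ for almost every $(z_1,\dots,z_n)$. Draw the $z_i$ as independent Gaussian variables and apply Fubini's theorem again. We obtain a deterministic dense sequence $(z_i)$ for which this holds almost surely, for all $n$.

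Let $w_n$ be the word on these $n+2$ levels, with each letter labelled by its ordinal coordinate. Put
$$
\Omega=(U,w_1,w_2,\dots).
$$
The word $w_n$ determines the earlier words. By (A.6), its conditional law given $(\ell,C)$ depends only on $U$. Since $(\ell,C)$ and $(Y,U)$ determine each other, $\Omega$ and $Y$ are conditionally independent given $U$.

Now consider the path $Z=\arctan u(X)$. Almost surely, it belongs to the Borel set $\mathcal Z$ of continuous paths that start at $0$, have range $[-\pi/2,\pi/2]$, and are constant on no interval. The element $\Omega$ is a Borel function of $Z$.

Two paths in $\mathcal Z$ with the same $\Omega$ differ by a time change. Indeed, the times at which the successive letters of $w_n$ are reached form a finite set that increases with $n$. The words determine how each of these sets sits inside the next. Their union is dense in $[0,1]$, because the levels are dense and the path is constant on no interval. Matching corresponding times therefore gives an order isomorphism between two dense subsets of $[0,1]$. It extends to a homeomorphism, which carries one path to the other by continuity.

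Let $F$ be an ordinal price. By (1), $F$ is constant on the fibres of $\Omega$ in $\mathcal Z$. By Lusin's separation theorem, $F(Z)$ is a Borel function of $\Omega$.

The map $\arctan u$ on $[L,H]$ extends to an increasing homeomorphism of $\mathbb R$. So (1) gives $F(Z)=\arctan u(F(X))$, that is,
$$
F(X)=\xi(\tan F(Z)).
$$
For an ordinal invariant $G$, the same argument shows that $G(X)=G(Z)$ is a Borel function of $\Omega$. $\square$
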